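# A DARMOIS–SKITOVITCH THEOREM FOR FINITE MIXTURES OF LINEAR ICA MODELS WITH REGULAR SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear ICA determines a mixing column unless its source is Gaussian. We prove the corresponding statement for finite mixtures of real ICA models, where each class has its own mixing matrix, sources and Gaussian noise. The dimension $n\ge2$ and the numbers of classes and sources are arbitrary. The sources are assumed *regular*: their characteristic functions are analytic away from the origin. If two such mixtures have the same law, a column whose direction occurs only once in the two models carries a *theta-Gaussian* source. Such a source takes finitely many values or has tails of exactly Gaussian order. If neither model repeats a direction, and each class has two sources outside a larger explicit family, the weights and class laws are unique too.

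Both results follow from a theorem on functions. A function of one linear form is a polynomial in meromorphic functions of other linear forms, for some choice of these, if and only if it is a finite sum of theta series with polynomial arguments.

## 1. INTRODUCTION

Independent component analysis (ICA) is meaningful because the law of a linear mixture of independent non-Gaussian sources determines the mixing columns [7, 8, 12]. Often, however, the data come from several unobserved classes, each with an ICA model of its own. Lee, Lewicki and Sejnowski introduced this *ICA mixture model* [16], and Zhu and Hunter studied its nonparametric version [25]. Existing uniqueness results for related mixtures assume independence in known coordinates [1, 10], several observed mixtures [13], or Gaussian classes [14]. We know of no published analogue of the Darmois–Skitovitch theorem for the ICA mixture model.

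Theis [23] showed that uniqueness of ICA is a property of separated functions, that is, of products of functions of linear forms. He detected it through the Hessian of the logarithm, and suggested carrying this viewpoint to harder models. A mixture gives a *sum* of separated functions, each in its own coordinates, so logarithms no longer help.

Here we determine which functions of one linear form can be written as such sums in other forms. The answer continues a classical series of results. Sums of functions of other forms give polynomials, which is the lemma behind the Darmois–Skitovitch theorem. With two other forms, polynomial expressions give exponential polynomials (Levi-Civita), and rational expressions give abelian functions and their degenerations (Weierstrass, Painlevé). The equation $f(x+y)g(x-y)=\sum_{i\le r}a_i(x)b_i(y)$ is an instance with three other forms. It has been solved for small $r$ [4, 6, 22] and is related to Barsotti's theta types [2]. We allow any number of forms and terms.

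Our induction on the number of forms imitates Furstenberg's construction of distal characteristic factors [9], and its outcome resembles the nilmanifolds of Host and Kra [11]. Each step uses the theory of differential equations whose solutions depend rationally on constants, due to Painlevé, Umemura [24] and Nishioka [19].

Section 2 fixes notation, section 3 states the results, and section 4 contains the proofs.

## 2. NOTATION

Let $\mathcal K$ be the field of meromorphic germs at $0\in\mathbb C$, and $\mathcal M\subset\mathcal K$ the field of meromorphic functions on $\mathbb C$. Put $\tau_su(x)=u(x+s)$. For a nonzero linear form $\ell$ on $\mathbb C^n$ we call $u(\ell)=u\circ\ell$ a *ridge function*, and write $\mathcal K(\ell)=\{u(\ell):u\in\mathcal K\}$. Two nonzero forms or vectors have the same *direction* if they are proportional. Juxtaposition of fields denotes their compositum.

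A *theta series* is a function

$$\vartheta(x)=\sum_{m\in\mathbb Z^g}P(m,x)\exp\Big(-\tfrac12m^\top\Omega m+m^\top b(x)+q(x)\Big).\tag{1}$$

Here $g\ge0$, the matrix $\Omega$ is complex symmetric with positive definite real part, and $P$, $q$ and the entries of $b$ are complex polynomials. Finite sums of theta series form a translation invariant ring $\Theta$ of entire functions of finite order, with fraction field $\operatorname{Frac}\Theta$.

Let $\Theta_2$ be the span of the series with $\deg b\le1$ and $\deg q\le2$. A real random variable is *theta-Gaussian* if its characteristic function lies in $\Theta_2$. Finite Gaussian mixtures are examples with $g=0$.

A real random variable is *regular* if its characteristic function is real analytic on $\mathbb R\setminus\{0\}$. This holds whenever $\mathbf E e^{\varepsilon|S|}<\infty$ for some $\varepsilon>0$, and also for Student and stable laws.

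## 3. INDETERMINACIES OF ICA MIXTURES

Let $n\ge2$. In an *ICA mixture*, one of finitely many classes $k$ is drawn with probability $\pi_k>0$, and we observe only

$$\mathbf X=\mathbf A_k\mathbf S_k+\mathbf N_k\in\mathbb R^n.\tag{2}$$

The real matrix $\mathbf A_k$ has any finite number of nonzero columns, with distinct directions. The sources, which are the components of $\mathbf S_k$, are independent. The noise $\mathbf N_k$ is an arbitrary, possibly degenerate, Gaussian vector independent of $\mathbf S_k$. The mixture is *regular* if all its sources are.

**Theorem 3.1 (Identifiability of the columns).** *Let two regular ICA mixtures have the same law. Suppose that some column has a direction shared by no other column of either mixture. Then its source $S$ is theta-Gaussian. In particular, either $S$ takes finitely many values, or $\mathbf E e^{cS^2}$ is finite for some but not all $c>0$.*

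So suppose a regular mixture repeats no direction and has no theta-Gaussian source. Then each of its columns appears, up to scale, in every regular mixture with the same law. This covers uniform, Laplace, logistic, Student and Poisson sources. Beyond distinct directions, no general position of the columns is needed.

Theta series cannot be avoided. Let $M$ have weights proportional to $e^{-m^\top\Omega m/2}$ on $\mathbb Z^g$, with $\Omega$ real. Let $S$ be $b^\top M$, with $b$ real, plus an independent Gaussian, and take an independent copy $(M',S')$ of $(M,S)$. Given $M+M'$ modulo 2, the variables $S+S'$ and $S-S'$ are independent, by the parallelogram law. Hence $(S,S')$ is both an ICA model with matrix $\mathbf I$ and a mixture of $2^g$ classes with columns $(1,\pm1)^\top$.

**Theorem 3.2 (Uniqueness of the classes).** *Let two regular ICA mixtures have the same law, and assume that no direction is repeated within either of them. Suppose that each class of the first has two sources whose characteristic functions do not agree on $(0,\infty)$ with an element of $\operatorname{Frac}\Theta$. Then the mixtures have the same number of classes and, after relabelling, the same weights and class laws.*

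The hypothesis on a source holds if its characteristic function has no meromorphic continuation of finite order from $(0,\infty)$. Examples are Poisson laws, gamma laws of non-integer shape, and stable laws of index other than 1 and 2.

Exponential sources show why the two theorems have different hypotheses. Take four rays in the positive quadrant, in angular order, and let $1_{ij}$ be the indicator of the cone between rays $i$ and $j$. Up to normalization, $e^{-x_1-x_2}1_{ij}$ is an ICA density with exponential sources. The identity $1_{14}+1_{23}=1_{13}+1_{24}$ gives two mixtures with the same columns but different classes. The identity $1_{13}=1_{12}+1_{23}$ shows that theorem 3.1 fails for repeated directions.

Both theorems rest on the following result.

**Theorem 3.3 (Relations between ridge functions).** *Let $u\in\mathcal K$, and let $\ell_0,\dots,\ell_m$ be linear forms on $\mathbb C^n$ with distinct directions.*

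*(a) If $u(\ell_0)$ lies in the field generated by $\mathcal K(\ell_1),\dots,\mathcal K(\ell_m)$, then $u\in\operatorname{Frac}\Theta$.*

*(b) If $u(\ell_0)$ lies in the ring they generate, then $u\in\Theta$.*

*Conversely, each element of $\operatorname{Frac}\Theta$ satisfies the hypothesis of (a), and each element of $\Theta$ that of (b), with $\ell_j(x,y)=x+jy$ and $m$ large enough.*

## 4. PROOF

**Definition 4.1.** *$\mathcal D_m$ is the set of $u\in\mathcal K$ satisfying the hypothesis of theorem 3.3(a) for some forms $\ell_0,\dots,\ell_m$.*

Clearly $\mathcal D_0=\mathcal D_1=\mathbb C$.

**Remark 4.2.** *The fields $\mathcal K(\ell_0)$ and $\mathcal K(\ell_1)\cdots\mathcal K(\ell_m)$ are linearly disjoint over their intersection, which consists of functions $u(\ell_0)$ with $u\in\mathcal D_m$.*

Indeed, the second field is stable under the derivations along $\ker\ell_0$, and the first is the constant field of these derivations. A differential subfield is always linearly disjoint from the constants over its own constants [15, II.1].

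We will construct a field $\mathcal N\subset\operatorname{Frac}\Theta$ and prove $\mathcal D_m\subset\mathcal N$ by induction. One more direction produces a translation invariant differential Galois extension of $\mathcal N$, and we show that this extension is trivial.

### 4.1 Results from differential algebra

We use three known results. In (G) and (R), the differential fields $B,B',N,L$ and the compositum $NB'$ have constant field $\mathbb C$.

**(G) Kolchin's Galois theory** [15, ch. VI]. A strongly normal extension $N/B$ has an algebraic Galois group $\Gamma$, with the usual Galois correspondence.

- If $\Gamma$ is linear, $N$ is generated by a fundamental matrix of a linear differential system over $B$.
- The group of $NB'/B'$ is that of $N/(N\cap B')$. Hence, if $B'/B$ is strongly normal with commutative (diagonalizable) group, it is a normal subgroup of $\Gamma$ with commutative (diagonalizable) quotient.
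- A point of a commutative algebraic group $Z$ whose logarithmic derivative is defined over $B$ generates a strongly normal extension with group contained in $Z$.
- The group $\Pi_Z$ of such points in $Z(N)$, modulo $Z(B)$, embeds in $\operatorname{Hom}(\Gamma,Z)$. It is nonzero if $\Gamma$ maps nontrivially to $Z=\mathbb G_a$ or $\mathbb G_m$, or onto a nonzero abelian variety $Z$.
- If $B=\mathbb C$, then $N=\mathbb C(G)$ for a connected commutative algebraic group $G$. The derivation is an invariant vector field with Zariski dense integral curves.

**(R) Rational dependence on constants** ([19, 24]; in this form it is the binding group theorem, see [21, §7.4]). Let the differential extension $L/B$ be finitely generated as a field, with $B$ algebraically closed in $L$. Suppose that in some larger differential field, $L$ lies in the field generated by constants and a differential field $F\supset B$ that is linearly disjoint from $L$ over $B$. Then $L$ embeds over $B$ in the differential closure of $B$, and the images of all such embeddings generate a strongly normal extension of $B$.

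**(S) Seidenberg's embedding theorem** [20]. Let a countable differential field be embedded in the meromorphic functions on a domain of $\mathbb C^n$. After shrinking the domain, the embedding extends to any finitely generated differential extension.

**Definition 4.3.** *An element $u$ of a differential extension of $\mathbb C$ is* stably meromorphic (stably entire) *if there is a countable field $k\subset\mathbb C$ with the following property. Every differential $k$-embedding of $k(u,u',\dots)$ in the meromorphic functions on a disc sends $u$ to a function that continues meromorphically (holomorphically) to $\mathbb C$.*

Both properties are preserved by differential isomorphisms over $\mathbb C$. By (S), the stably meromorphic elements form a field and the stably entire ones a vector space.

**Lemma 4.4.** *Let $Y$ be a smooth variety with a regular vector field, so that $\mathbb C(Y)$ is a differential field. Let $P$ be a prime divisor with local equation $t$ such that $t'$ is a unit at $P$.*

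*(a) A stably entire $u\in\mathbb C(Y)$ is regular at $P$.*

*(b) If $f\ne0$ is stably meromorphic and $f'/f\in\mathbb C(Y)$, then $f'/f-n_Pt'/t$ is regular at $P$ for some integer $n_P$. If $f$ is stably entire, then $n_P\ge0$.*

*Proof.* Enlarge $k$ so that all data are defined over it. Near a general point of $P$ the integral curves cross $P$ transversally, and the $k$-generic points of $Y$ are dense. Restriction to the integral curve through a $k$-generic point embeds $k(Y)$ in the meromorphic functions on a disc containing the crossing time. This gives (a).

For (b), extend the embedding to $f$ by (S). The image of $f$ continues meromorphically to $\mathbb C$. So at the crossing $f'/f$ has at most a simple pole with integer residue, which is nonnegative in the entire case. The crossings are dense in an open part of $P$, where the residue is continuous and therefore locally constant. □

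### 4.2 A field of theta quotients

Let $J=V/\Lambda$ be an abelian variety, possibly zero. Its universal vector extension is $J^\natural=(V\oplus\bar V)/\{(\lambda,\bar\lambda):\lambda\in\Lambda\}$. This is an algebraic group and a Zariski locally trivial affine space bundle over $J$, and $J\mapsto J^\natural$ is exact. All regular functions on $J^\natural$ are constant [5], so it has no nontrivial affine quotient.

Every divisor on $J$ is the divisor of a meromorphic *theta function*, which satisfies

$$\theta(z+\lambda)=\chi(\lambda)\,e^{\pi H(z,\lambda)+\pi H(\lambda,\lambda)/2}\,\theta(z)\tag{3}$$

for a Hermitian form $H$ and a semicharacter $\chi$ [3]. Write $H(v,\lambda)=\langle v,\bar\lambda\rangle$ with a bilinear pairing. For functions of $(z,w)\in V\oplus\bar V$, we read (3) with the shift $(\lambda,\bar\lambda)$. The operators $\nabla_v=\partial_v-\pi\langle v,w\rangle$, $v\in V$, preserve this law. In particular $\nabla_v\theta/\theta$ is a rational function on $J^\natural$.

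A *frame* consists of $J$ and a polynomial map $p:\mathbb C\to V\oplus\bar V$ such that the curve $\gamma(x)=(x,\exp p(x))$ is Zariski dense in $W=\mathbb C\times J^\natural$. Restriction to $\gamma$ makes $\mathbb C(W)$ a differential subfield of $\mathcal M$. The derivation is a regular vector field whose integral curves are the translates of $\gamma$ by $J^\natural$. These are all dense, so lemma 4.4 applies to every prime divisor of $W$. Moreover $\mathcal O(W)=\mathbb C[x]$ and $\operatorname{Pic}W=\operatorname{Pic}J$.

**Lemma 4.5.** *For any $J$ and polynomial $p$, the field $\mathbb C(x,\exp p(x))$ is the field of a frame. Any two frames are dominated by a third, through maps $(x,y)\mapsto(x,h(y)+c(x))$ with $h$ induced by a surjection of abelian varieties and $c$ a morphism.*

*Proof.* The Galois group $\Gamma\subset J^\natural$ of this field over $\mathbb C(x)$ is connected, because $\mathbb C(x)$ is algebraically closed in $\mathcal M$. Let $J_1$ be its image in $J$. The image of $\exp p$ in $J/J_1$ is rational in $x$, hence constant. Subtracting from $p$ a constant and a $\bar V$-valued polynomial does not change the field, and brings $\exp p$ into $J_1^\natural$. Then $J_1^\natural/\Gamma$ is affine, so $\Gamma=J_1^\natural$ and the curve is dense. For the second claim, apply this to the product of the two frames. □

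Let $\mathcal E$ be the union of the fields $\mathbb C(W)$. Let $\mathcal T\supset\mathcal E^*$ be the multiplicative group of functions

$$f(x)=\theta(p_V(x))\,\rho(\gamma(x))\,e^{q(x)},$$

where $p_V$ is the $V$-component of $p$ in some frame, $\theta$ is a nonzero theta function, $\rho\in\mathbb C(W)^*$ and $q$ is a polynomial. The *divisor of $f$* is that of $\theta\rho$ on $W$. Every divisor on $W$ occurs. We have $f'/f\in\mathbb C(W)$, and its residues determine the divisor.

Let $\mathcal N$ be the field generated by $\mathcal T$. A subfield is *standard* if it has the form $\mathbb C(W)(f_1,\dots,f_r)$ with $f_i\in\mathcal T$ and $f_i'/f_i\in\mathbb C(W)$. Translates and composita of standard fields are standard. Their union $\mathcal N$ is a translation invariant differential field.

**Lemma 4.6.**

*(a) If $f\in\mathcal T$ has an effective divisor, then $f\in\Theta$. Hence $\mathcal N\subset\operatorname{Frac}\Theta$.*

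*(b) All elements of $\mathcal N$ are stably meromorphic.*

*(c) Let $f\ne0$ be a stably meromorphic element of an extension of $\mathcal N$ with constants $\mathbb C$. If $f'/f\in\mathcal E$, then $f\in\mathcal T$.*

*(d) Elements of $\mathcal T$ in distinct classes modulo $\mathcal E^*$ are linearly independent over $\mathcal E$. The span of $\mathcal T$ is a directed union of Laurent polynomial rings $R=\mathbb C(W)[f_1^{\pm1},\dots,f_r^{\pm1}]$ with $f_i\in\mathcal T$ and $f_i'/f_i\in\mathbb C(W)$. No irreducible $P\in R$ divides $P'$.*

*Proof.* (a) The function $\theta\rho$ is entire in $(x,z,w)$ and polynomial in $(x,w)$. Let $F(z,w)$ be a nonzero coefficient of a power of $x$. It satisfies (3), so the coefficients of its top degree part in $w$ are holomorphic theta functions. Therefore $H\ge0$, and $\chi=1$ on $\Lambda\cap\ker H$ [3, ch. 3].

Let $J_0$ be the abelian subvariety with tangent space $\ker H$. Along each coset of $\operatorname{Lie}J_0^\natural$, the function $F$ defines a regular function on $J_0^\natural$ and is thus constant. Passing to $J/J_0$, we may assume $H>0$.

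Now the forms $\langle v,w\rangle$ span all linear forms in $w$. So we can lower the degree of $F$ in $w$ by subtracting terms $\nabla_{v_1}\cdots\nabla_{v_d}\theta_0$, with holomorphic theta functions $\theta_0$. By induction $F$ is a sum of such terms. Each $\theta_0$ is the exponential of a quadratic form times a combination of Riemann theta series with characteristics [3, ch. 3]. Substituting $p(x)$ gives $f\in\Theta$. The second claim follows because every divisor is a difference of effective ones.

(b) An embedding of $k(W)$ is given by an integral curve, and integral curves are defined on all of $\mathbb C$. For $f\in\mathcal T$, locally $f'/f=t'/t+\text{holomorphic}$, where $t$ is an equation of the divisor of $f$. So along the curve $f'/f$ has only simple poles with integer residues, and the image of $f$ is meromorphic on $\mathbb C$. Now use (S).

(c) By lemma 4.4(b), after dividing $f$ by an element of $\mathcal T$ we have $f'/f\in\mathcal O(W)=\mathbb C[x]$. Then $f=e^q$.

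(d) Take a shortest relation $\sum f_i=0$ between distinct classes. Differentiating and eliminating $f_1$ shows that all $f_i/f_1$ are constant, a contradiction.

Next, $\mathcal T/\mathcal E^*$ is torsion free. Suppose $f^d\in\mathbb C(W)$. Then the divisor class of $f$ is $d$-torsion, so it becomes trivial in the frame $(J,p/d)$. After dividing $f$ by an element of $\mathcal E^*$, the function $f^d$ is a unit of $\mathbb C[x]$, and $f$ is constant. A finitely generated subgroup of $\mathcal T/\mathcal E^*$ therefore has a basis $f_1,\dots,f_r$. These functions are algebraically independent over $\mathcal E$, which gives the rings $R$.

If $P$ divides $P'$, comparing degrees gives $P'/P\in\mathbb C(W)$. All terms of $P$ then have the same logarithmic derivative. So $P$ has only one term and is a unit. □

By (d), lemma 4.4 applies at every irreducible element of $R$. Take $Y=U\times\mathbb G_m^r$ with a suitable open set $U\subset W$.

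**Lemma 4.7.** *If $K$ is standard, $h\in\mathcal N$ and $h'\in K$, then $h\in K$.*

*Proof.* Let $W$ be the frame of $K$. Choose a standard field containing $K(h)$ whose frame $\tilde W$ dominates $W$. Its group over $K\mathbb C(\tilde W)$ is diagonalizable and so has no quotient $\mathbb G_a$. Hence $h\in K\mathbb C(\tilde W)$.

The group of $\mathbb C(\tilde W)/\mathbb C(W)$ is the kernel of $\tilde J^\natural\to J^\natural$. Its identity component is $J_0^\natural$ for an abelian variety $J_0$. By (G), the group of $K\mathbb C(\tilde W)/K$ is a subgroup with diagonalizable quotient, so it contains $J_0^\natural$ with finite index. It therefore has no quotient $\mathbb G_a$, and $h\in K$. □

### 4.3 Removing one direction

**Lemma 4.8.** *Let $m\ge2$, and let $B\subset\mathcal M$ be a translation invariant differential field containing $\mathcal D_{m-1}$. Each $u\in\mathcal D_m$ lies in a translation invariant differential field $L=B(u_1,\dots,u_r)\subset\mathcal M$ with stably meromorphic $u_i$. If $B$ is algebraically closed in $L$, then (R) applies to $L/B$.*

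*Proof.* Identify $\mathcal K$ with $\mathcal K(\ell_0)$. Put $F_0=\mathcal K(\ell_1)\cdots\mathcal K(\ell_{m-1})$, and choose a field $C\subset\mathcal K(\ell_m)$, finitely generated over $\mathbb C$, with $u\in F_0C$. Set

$$L_0=\mathcal K\cap F_0C,\qquad L=BL_0,\qquad F=BF_0.$$

By remark 4.2, $L$ and $F$ are linearly disjoint over $B$. The field $LF$ lies between $F$ and $FC$, so $LF=F(u_1,\dots,u_r)$ for some $u_i\in L_0\subset\mathcal D_m$. Linear disjointness then gives $L=B(u_1,\dots,u_r)$.

Choose $v$ with $\ell_0(v)=1$ and $\ell_m(v)=0$. The derivation $\partial_v$ preserves $F_0$ and vanishes on $C$. So $L$ is a differential field, and the inclusion $L\subset FC$ is the hypothesis of (R).

Shifting the expressions for the $u_i$ by $sv$ leaves $C$ fixed. Hence there is $\delta>0$ such that the $u_i$ are meromorphic on $|x|<\delta$ and $\tau_su_i\in L_0$ for $|s|<\delta$. If the $u_i$ continue meromorphically to $|x|<\rho$, where $\rho\ge\delta$, then so do all elements of $L$, including these translates. So the $u_i$ continue to $|x|<\rho+\delta$. Thus $L\subset\mathcal M$, and composing small shifts shows that $L$ is translation invariant.

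We have now proved $\mathcal D_m\subset\mathcal M$. Consider an embedding as in definition 4.3 of an element of $\mathcal D_m$, with $k$ containing the coefficients of the forms and of the relation. By (S) it extends to the finitely many ridge functions in the relation. Their images are killed by the same derivations, so they are again ridge functions. Hence the image of the element has a translate in $\mathcal D_m$, and continues to $\mathbb C$. So the $u_i$ are stably meromorphic. □

Let $\mathcal N_1\subset\mathcal N$ be the union of the translation invariant standard fields. The next lemma is essentially the addition theorem of Weierstrass and Painlevé.

**Lemma 4.9.** $\mathcal D_2\subset\mathcal N_1$.

*Proof.* Apply lemma 4.8 with $B=\mathbb C$. By (R) and (G), $L$ embeds in $\mathbb C(G)$ for a commutative group $G$. This gives a dominant rational map from $G$ to a model of $L$, compatible with the vector fields. Lifting the integral curve defined by the functions in $L$, we see that they are restrictions of rational functions on $G$ to a dense curve $y+\exp(x\xi)$.

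Let $T$ be the maximal torus of $G$. Then $G/T$ is a vector extension of an abelian variety $J$, hence a quotient of $J^\natural\times\mathbb C^e$. So $\mathbb C(G/T)\subset\mathbb C(W)$ for a frame with $\deg p\le1$.

The field $\mathbb C(G)$ is generated over $\mathbb C(G/T)$ by eigenfunctions $f$ of $T$, and $f'/f\in\mathbb C(G/T)$. These $f$ are stably meromorphic, since all integral curves on $G$ are defined on $\mathbb C$. By lemma 4.6(c) they lie in $\mathcal T$. Thus $\mathbb C(W)\mathbb C(G)$ is standard and translation invariant. □

Let $K_1\subset\mathcal K$ be finitely generated over $\mathbb C$. The ideal of relations over $\mathcal N_1$ among its generators is defined over some translation invariant standard field $K_0$. After adjoining $K_0$, the field $K_1$ is linearly disjoint from $\mathcal N_1$ over $K_0$.

**Lemma 4.10.** *In this situation, let $K_2\subset\mathcal K$ be a finitely generated extension of $K_0$. For all but countably many small $s$, the fields $\tau_sK_1$ and $K_2$ are linearly disjoint over $K_0$.*

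*Proof.* Let $(a_i)$ be a $K_0$-basis of a finitely generated $K_0$-algebra with fraction field $K_1$. Let $(e_j)$ be a $\mathbb C$-basis of a finitely generated $\mathbb C$-algebra with fraction field $K_2$.

If the claim fails, one finite family of products $a_i(x+s)e_j(x)$ is linearly dependent over $\mathbb C$ for uncountably many $s$. Its Wronskian in $x$ then vanishes identically in $(x,s)$, so the family is dependent over $\mathcal K(s)$. The $e_j(x)$ are independent over $\mathcal K(s)$, so the $a_i(x+s)$ are dependent over $\mathcal K(x)\mathcal K(s)$. By remark 4.2 and lemma 4.9, the $a_i$ are dependent over $\mathcal N_1$. This contradicts the choice of $K_0$. □

### 4.4 Proof of theorem 3.3

**Lemma 4.11.** *Let $N/\mathcal N$ be strongly normal. Assume that all elements of $N$ are stably meromorphic, and that each $\tau_s$ extends to a differential automorphism of $N$. Then $N=\mathcal N$.*

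*Proof.* Suppose the Galois group $\Gamma$ is nontrivial. By the structure theory of algebraic groups, it maps onto a nonzero abelian variety, or nontrivially to $\mathbb G_m$ or $\mathbb G_a$, or onto a nonabelian simple group (finite, or connected and adjoint).

In the first three cases call the target $Z$. The logarithmic derivative embeds $\Pi_Z\ne0$ as a translation invariant subgroup of

$$(\operatorname{Lie}Z\otimes\mathcal N)\big/\operatorname{dlog}Z(\mathcal N).$$

Let $a$ represent a nonzero element of this subgroup. In the first two cases $\Pi_Z$ is finitely generated. Its automorphism group is then residually finite, so the divisible group $\mathbb C$ acts trivially:

$$\tau_sa-a\in\operatorname{dlog}Z(\mathcal N)\quad\text{for all }s.\tag{4}$$

*Case 1: $Z$ is an abelian variety.* Each field $\operatorname{Frac}R$ is purely transcendental over $\mathbb C(J)$. So its points in $Z$ come from maps $J\to Z$, which are homomorphisms up to translation. Together with lemma 4.5, this shows that $\operatorname{dlog}Z(\mathcal N)$ consists exactly of the polynomial vectors. By (4), some derivative of $a$ has uncountably many periods and is therefore constant. Thus $a$ is a polynomial and represents zero, a contradiction.

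*Case 2: $Z=\mathbb G_m$.* Write $a=f'/f$ with $f\in N$, and choose $R$ with $a\in\operatorname{Frac}R$. By lemma 4.4(b), we can divide $f$ by integer powers of irreducible elements of $R$ to get $a\in R$.

By (4), $\tau_sa-a=\rho'/\rho$ with $\rho\in\mathcal N^*$. Take a larger Laurent ring that contains $a$ and $\tau_sa$ and whose fraction field contains $\rho$. Any irreducible factor of $\rho$ would be a pole of $\rho'/\rho$. So $\rho$ is a monomial, and $\tau_sa-a\in\mathcal E$.

Write $a=a_0+a_1$, where $a_0\in\mathcal E$ and $a_1$ is a sum of elements of $\mathcal T\setminus\mathcal E^*$. Lemma 4.6(d) gives $\tau_sa_1=a_1$ for all $s$. Hence $a_1$ is constant, and so it is zero. Now $f\in\mathcal T$ by lemma 4.6(c), a contradiction.

*Case 3: $Z=\mathbb G_a$.* Here $\Pi_Z$ has finite dimension $d$. After a translation, $a$ has a primitive $h\in\mathcal K$, and $h$ is transcendental over $\mathcal N$. Choose a standard field $K\ni a$, and adjoin $K_0$ to it so that lemma 4.10 applies to $K_1=K(h)$.

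Using that lemma repeatedly, choose small $s_0,\dots,s_d$ such that each $\tau_{s_i}K_1$ is linearly disjoint over $K_0$ from the compositum of its predecessors. Then the $\tau_{s_i}h$ are algebraically independent over the standard field $\tilde K=\tau_{s_0}K\cdots\tau_{s_d}K$. But $\dim\Pi_Z=d$, so a nontrivial $\mathbb C$-linear combination of them lies in $\mathcal N$. By lemma 4.7 it lies in $\tilde K$, a contradiction.

*Case 4: $\Gamma$ has a nonabelian simple quotient $\Sigma$.* There are only finitely many normal subgroups with such a quotient. Translations permute the corresponding subfields, independently of the chosen extensions to $N$, and by divisibility they fix each one. Realize the subfield with group $\Sigma$ as $\mathcal N(Y)$, with a fundamental matrix $Y$ over $\mathcal K$, after translating the system so that it is regular at 0. Then the entries of $\tau_sY$ lie in $\mathcal N(Y)$ for small $s$.

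Choose a standard field $K$ over which the system and the ideal of relations of $Y$ over $\mathcal N$ are defined. Then $K(Y)/K$ has group $\Sigma$. Adjoin $K_0$ as before. By lemma 4.10, for suitable $s$ the pair $(Y,\tau_sY)$ has group $\Sigma\times\Sigma$ over $K\,\tau_sK$.

Over that field, $\mathcal N$ is a directed union of towers of strongly normal extensions with commutative groups. As $\Sigma\times\Sigma$ is perfect, (G) shows that the pair still has group $\Sigma\times\Sigma$ over $\mathcal N$. This is impossible, since $\tau_sY$ is defined over $\mathcal N(Y)$. □

*Proof of theorem 3.3(a).* Assume $\mathcal D_{m-1}\subset\mathcal N$, and take $L$ from lemma 4.8 with $B=\mathcal N$. Its elements are stably meromorphic.

The algebraic closure of $\mathcal N$ in $L$ is finite and translation invariant. Its normal closure satisfies the hypotheses of lemma 4.11, so $\mathcal N$ is algebraically closed in $L$.

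By (R), the images of the embeddings $\sigma$ of $L$ in the differential closure of $\mathcal N$ generate a strongly normal extension $N$, whose elements are stably meromorphic. By uniqueness of the differential closure, $\tau_s$ extends to an automorphism $\tilde\tau_s$ of it. The map $\sigma\mapsto\tilde\tau_s\sigma\tau_{-s}$ permutes the embeddings, so $\tilde\tau_sN=N$. Lemma 4.11 gives $L=\mathcal N$. By induction, $\mathcal D_m\subset\mathcal N\subset\operatorname{Frac}\Theta$ for all $m$. □

With remark 4.2 this yields a substitution rule. If the $G_i$ are rational in ridge functions with directions other than $\ell$, then every $\mathcal N$-linear map $\lambda:\mathcal K\to\mathcal N$ satisfies

$$\sum_iu_i(\ell)G_i=0\quad\Longrightarrow\quad\sum_i(\lambda u_i)(\ell)G_i=0.\tag{5}$$

*Proof of theorem 3.3(b).* Let $u(\ell_0)=\sum_k\prod_{j\ge1}u_{kj}(\ell_j)$. We know that $u\in\mathcal N$. Apply (5), with $\lambda1=1$, to $\ell_1,\dots,\ell_m$ in turn. This leaves $u$ unchanged and puts all $u_{kj}$ in $\mathcal N\subset\mathcal M$. The poles of the right side now lie in countably many hyperplanes $\ell_j=\text{const}$ with $j\ge1$. These cannot cover a hyperplane $\ell_0=\text{const}$, so $u$ is entire. Transporting the identity by (S), as in lemma 4.8, shows that $u$ is stably entire.

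Choose $R$ with $u\in\operatorname{Frac}R$. By lemma 4.4(a), $u\in R$. The scalings $f_i\mapsto c_if_i$, $c_i\in\mathbb C^*$, are differential automorphisms of $R$. Each term of the Laurent polynomial $u$ is a linear combination of images of $u$ under them, so each term is a stably entire element of $\mathcal T$. By lemma 4.4(b) its divisor is effective, and by lemma 4.6(a) it lies in $\Theta$. □

*Proof of the converse.* It suffices to treat one series (1). Write its exponent as $Q(m,p(x))$, where $p=(b,q,1)$ and $Q$ is a quadratic form. Take $r\ge2$ with $r>\deg p$, and put $c_j=\binom{2r-1}{j}$ for $0\le j<2r$.

Given $m_0,m_2,\dots,m_{2r-2}\in\mathbb Z^g$, define $m_j$ for odd $j$ by polynomial interpolation in $j$ of degree less than $r$. The difference of order $2r-1$ annihilates polynomials of degree at most $2r-2$, so

$$\sum_{j\text{ even}}c_jQ(m_j,p(x+jy))=\sum_{j\text{ odd}}c_jQ(m_j,p(x+jy)).\tag{6}$$

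For even $j>0$ put $\vartheta_j(x)=\sum_m\exp(c_jQ(m,p(x))+m^\top e_j)$, choosing $e_j\in\mathbb C^g$ so that $\vartheta_j(0)\neq0$. Expand $\vartheta(x)\prod_j\vartheta_j(x+jy)$ and use (6).

The passage from even to odd indices is an invertible rational linear map. So the odd $m_j$ run over finitely many cosets of a lattice $(D\mathbb Z^g)^r$. Also, $x$ is a linear combination of $x+y$ and $x+3y$. The expansion is therefore a finite sum of products of entire functions of the $x+jy$ with $j$ odd. Dividing by the $\vartheta_j(x+jy)$ finishes the proof. □

### 4.5 Characterization of theta-Gaussians

The next lemma extends Marcinkiewicz's theorem, which treats $\varphi=e^q$.

**Lemma 4.12.** *If the characteristic function $\varphi$ of $S$ agrees near 0 with an element of $\Theta$, then $\varphi\in\Theta_2$. Moreover, $S$ takes finitely many values, or $\mathbf Ee^{cS^2}$ is finite for some but not all $c>0$.*

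*Proof.* By [18, ch. 7], $\varphi$ is entire and

$$|\varphi(x)|\le\varphi(i\operatorname{Im}x).\tag{7}$$

To a series (1) attach the real polynomial

$$U(x)=\operatorname{Re}q(x)+\tfrac12\operatorname{Re}b(x)^\top(\operatorname{Re}\Omega)^{-1}\operatorname{Re}b(x).$$

Moving a constant factor into $P$, we arrange $U(0)=0$. The polynomial $U$ is the sum of a harmonic polynomial and $\frac14b^\top(\operatorname{Re}\Omega)^{-1}\bar b$. Hence $\deg U\le\rho$ implies $2\deg b\le\rho$ and $\deg q\le\rho$. In that case the homogeneous part of degree $\rho$ is

$$U_\rho(x)=\kappa|x|^\rho+\operatorname{Re}(\kappa'x^\rho),\qquad\kappa\ge0.$$

Write $\varphi=\sum_U\varphi_U$ by collecting the series with the same $U$, and discard the sums that vanish. Let $\rho$ be the largest remaining degree. If $\rho\le1$, then $\varphi$ is an exponential polynomial bounded on $\mathbb R$, so $S$ takes finitely many values and we are done. Assume $\rho\ge2$, and let $\mu>0$ be the maximum of all $U_\rho$ on the unit circle. Completing the square in (1) gives

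$$\log|\varphi(x)|\le(\mu+o(1))|x|^\rho.\tag{8}$$

We claim that for all but finitely many $\omega$ on the unit circle,

$$\limsup_{r\to\infty}r^{-\rho}\log|\varphi(r\omega)|=\max_UU_\rho(\omega).\tag{9}$$

Put $c(r)=(\operatorname{Re}\Omega)^{-1}\operatorname{Re}b(r\omega)$. For $x=r\omega$, the series (1) equals a finite sum $e^{U(r\omega)}\sum_kr^kN_k(r)$, where

$$N_k(r)=e^{2\pi i\alpha(r)}\sum_mG_k(m-c(r))\,e^{2\pi im^\top\beta(r)}.$$

Here $\alpha,\beta$ are real polynomials and the $G_k$ are Schwartz functions. The right side is a Weil–Brezin transform, so it is a continuous function on the compact Heisenberg nilmanifold, evaluated along a polynomial curve. Finite sums of such functions are bounded. Polynomial orbits on nilmanifolds are recurrent [17], so such a sum cannot tend to zero as $r\to\infty$ unless it vanishes identically.

For all but finitely many $\omega$, the polynomials $U(r\omega)$ are distinct, and their differences grow at least linearly. Take the eventually largest one, and the highest power of $r$ with a nonzero coefficient function in $\varphi_U$. This term dominates all others along a sequence $r\to\infty$, which proves (9).

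By (7), (8), (9) and continuity, $\max_UU_\rho(\omega)\le\mu|\operatorname{Im}\omega|^\rho$ on the whole unit circle. But the value $\mu$ is attained at $\rho$ equally spaced points. They must all be $\pm i$, so $\rho=2$ and $\varphi\in\Theta_2$.

Now (8) shows that $\mathbf Ee^{cS^2}<\infty$ for small $c$. Finiteness for all $c$ would give $\log|\varphi(x)|\le o(|x|^2)$, contrary to (9). □

### 4.6 Proof of theorems 3.1 and 3.2

The characteristic function of (2) is

$$\sum_k\pi_k\,e^{Q_k(t)}\prod_j\varphi_{kj}(a_{kj}^\top t),\tag{10}$$

with columns $a_{kj}$ and polynomials $Q_k$ of degree at most 2. Since $n\ge2$, each $e^{Q_k}$ is a product of entire ridge functions whose directions differ from those of all columns. Equality of two laws is thus an identity between sums of products of ridge functions.

*Proof of theorem 3.1.* Let $\ell_0$ be the form of the given column, and $\varphi$ the characteristic function of its source. Choose a real point $t_0\in\ker\ell_0$ at which no other column form vanishes. Take it so close to 0 that the other factors of this class are nonzero at $t_0$.

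By regularity, all factors other than $\varphi(\ell_0)$ are analytic at $t_0$. Solving the identity for $\varphi(\ell_0)$ shows that $\varphi$ is analytic at 0. It also expresses $\varphi(\ell_0)$ as a sum of products of ridge germs at $t_0$ in other directions. Theorem 3.3(b) and lemma 4.12 give the claim. □

*Proof of theorem 3.2.* Work with germs at a real point $t_0$ where no column form vanishes. Let $\Phi$ be the term of (10) for one class of the first mixture. Let $\varphi_1(\ell_1)$ and $\varphi_2(\ell_2)$ be its two distinguished factors. By analytic continuation and the symmetry $\varphi(-x)=\overline{\varphi(x)}$, neither germ lies in $\operatorname{Frac}\Theta$. Write the identity as

$$\Phi-\Psi+G_0=0,\qquad\Phi=\varphi_1(\ell_1)G,\quad\Psi=\psi(\ell_1)\tilde G.$$

Here $\Psi$ is the term of the second mixture that contains the direction $\ell_1$, with $\tilde G=0$ if there is none. The functions $G,\tilde G,G_0$ do not involve that direction, and $G\ne0$.

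Apply (5) with $\lambda1=0$ and $\lambda\varphi_1=1$. This gives $G=(\lambda\psi)(\ell_1)\tilde G$. Hence $\Psi\ne0$ and $\Psi/\Phi\in\mathcal K(\ell_1)$.

The direction $\ell_2$ must occur in $\Psi$, since otherwise theorem 3.3(a) would put $\varphi_2$ in $\operatorname{Frac}\Theta$. Exchanging the roles of $\ell_1$ and $\ell_2$ gives $\Psi/\Phi\in\mathcal K(\ell_2)$. So $\Psi=c\Phi$ for a constant $c$, and $(1-c)\Phi+G_0=0$. As $\varphi_1\notin\operatorname{Frac}\Theta$, theorem 3.3(a) forces $c=1$.

The class of $\Psi$ does not depend on $t_0$, so $\Phi=\Psi$ on $\mathbb R^n$ by continuity. The two classes therefore have the same weight and law.

Two classes of the first mixture cannot have equal terms, again by theorem 3.3(a), because they share no direction. So the matching is injective. The weights sum to one, so it is also surjective. □

## 5. CONCLUSION

For regular sources and unrepeated directions, a hidden class variable changes the Darmois–Skitovitch theorem in one respect: Gaussians are replaced by theta-Gaussians. This holds for any number of classes and sources, already with two sensors. At the level of functions the classification is exact.

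We have not shown that every theta-Gaussian law produces an ambiguity, only that the lattice Gaussians of section 3 do. It also remains open whether regularity can be dropped, and whether the theorems extend to complex sources, which would require ridge functions of two variables.

## REFERENCES

[1] E.S. Allman, C. Matias, and J.A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 37:3099–3132, 2009.

[2] I. Barsotti. Considerazioni sulle funzioni theta. *Symposia Mathematica*, 3:247–277, 1970.

[3] C. Birkenhake and H. Lange. *Complex Abelian Varieties*. Springer, 2nd edition, 2004.

[4] M. Bonk. The addition formula for theta functions. *Aequationes Math.*, 53:54–72, 1997.

[5] M. Brion. Anti-affine algebraic groups. *J. Algebra*, 321:934–952, 2009.

[6] V.A. Bykovskii. Hyperquasipolynomials and their applications. *Funct. Anal. Appl.*, 50:193–203, 2016.

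[7] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36:287–314, 1994.

[8] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.*, 11:601–604, 2004.

[9] H. Furstenberg. Ergodic behavior of diagonal measures and a theorem of Szemerédi on arithmetic progressions. *J. Analyse Math.*, 31:204–256, 1977.

[10] P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.*, 31:201–224, 2003.

[11] B. Host and B. Kra. Nonconventional ergodic averages and nilmanifolds. *Ann. of Math.*, 161:397–488, 2005.

[12] A.M. Kagan, Y.V. Linnik, and C.R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[13] T. Kanamori, Y. Hirose, and S. Yamamoto. Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914, 2026.

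[14] B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Identifiability of deep generative models without auxiliary information. arXiv:2206.10044, 2022.

[15] E.R. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

[16] T.-W. Lee, M.S. Lewicki, and T.J. Sejnowski. ICA mixture models for unsupervised classification of non-Gaussian classes and automatic context switching in blind signal separation. *IEEE Trans. Pattern Anal. Mach. Intell.*, 22:1078–1089, 2000.

[17] A. Leibman. Pointwise convergence of ergodic averages for polynomial sequences of translations on a nilmanifold. *Ergodic Theory Dynam. Systems*, 25:201–213, 2005.

[18] E. Lukacs. *Characteristic Functions*. Griffin, 2nd edition, 1970.

[19] K. Nishioka. Differential algebraic function fields depending rationally on arbitrary constants. *Nagoya Math. J.*, 113:173–179, 1989.

[20] D. Pavlov, G. Pogudin, and Yu. Razmyslov. From algebra to analysis: new proofs of theorems by Ritt and Seidenberg. *Proc. Amer. Math. Soc.*, 150:5085–5095, 2022.

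[21] A. Pillay. *Geometric Stability Theory*. Oxford University Press, 1996.

[22] R. Rochberg and L.A. Rubel. A functional equation. *Indiana Univ. Math. J.*, 41:363–376, 1992.

[23] F.J. Theis. Uniqueness of real and complex linear independent component analysis revisited. In *Proc. EUSIPCO*, 2004.

[24] H. Umemura. Birational automorphism groups and differential equations. *Nagoya Math. J.*, 119:1–80, 1990.

[25] X. Zhu and D.R. Hunter. Clustering via finite nonparametric ICA mixture models. arXiv:1510.08178, 2015.
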